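\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{prf}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Up}{\mathcal{U}}

\begin{document}
\begin{frontmatter}

\title{Which Architectures Admit Nonconservative Decentralized Reference Governors? A Classification for Stable Linear Cascades and Networks with Polytopic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when decentralized reference governors can be designed without conservatism. The plants are stable interconnected linear systems with rational data, initially at rest, with locally measured states. Constraints and disturbances are described by full-dimensional polytopes, which may couple the subsystems. The margin of a plant is the supremum of the disturbance levels at which some governor, of arbitrary form, enforces the constraints and a tracking requirement. All pairs of an interaction graph and a communication graph are classified. Say that a governor signals if its subsystem drives another one whose governor does not hear it. Suppose that any two governors that do not hear each other both hear every signaling governor. Then an algorithm computes the margin to any accuracy, together with finite-state governors that approach it. For every other architecture, no algorithm approximates the margin within any constant factor, and finite-state governors can lose an arbitrarily large factor. For serial cascades the condition says that the governors are totally ordered by what they hear. The negative results hold already for two deadbeat subsystems with local constraints and correlated disturbances.
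\end{abstract}
\end{frontmatter}

\section{Introduction}

A Reference Governor (RG) modifies the set-point of a stabilized loop so that constraints are respected despite disturbances \cite{survey}. In a large plant the task is divided among local governors with partial information \cite{casavola,kalabic}. Their designs rest on sufficient conditions, typically invariant sets and tightened constraints \cite{kolgil}, and much work goes into making those conditions less conservative.

Aghaei, Daeichian and Puig \cite{source} pursue this aim for cascades with Lower Block Triangular (LBT) dynamics. They arrange the governors in a hierarchy, compute admissible sets one subsystem at a time, and tighten the constraints dynamically. They note that their computation may end with an empty set. The designer then does not know whether the method has failed or no governor exists. Two questions follow. Is there a design method that loses nothing against the best governor with the same information? And is the hierarchy needed for such a method, or is it only convenient?

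The following earlier results bear on these questions.
\begin{itemize}
\item Signaling through the plant can destroy convexity \cite{wits}, and finite versions of such problems are NP-hard \cite{papa}. Partial nestedness \cite{hochu} and quadratic invariance \cite{qi} give convex problems. Robust constraints have been treated in this line for linear or affine policies over a finite horizon \cite{furieri,lin}.
\item For finite-state plants, distributed synthesis is undecidable in general and decidable under hierarchical information \cite{peterson,pnueli,kupferman,berwanger}. Finkbeiner and Schewe \cite{forks} showed that information forks mark the boundary. Theirs is the closest result to the present one; see also \cite{yin}. These lower bounds use discrete actions and logical specifications. They do not transfer directly to linear dynamics with convex constraints, where actions can be averaged. In fact, the boundary found below is different.
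\item Stability of a given linear predictive controller is undecidable \cite{lofberg}; see \cite{blondel} for earlier undecidability results in control. That theorem concerns an exact property of one controller, whereas the question here is approximate optimization over all controllers.
\end{itemize}

For stable linear plants with polytopic constraint and disturbance sets (Assumption \ref{A1}), the contributions are as follows.
\begin{itemize}
\item A condition (H) on the interaction and communication graphs is identified. Under (H), the optimal disturbance margin over all causal nonlinear governors is computable, and finite-state governors approach it (Theorem \ref{Tpos}). The condition covers partially nested information, totally ordered information, and architectures that are neither.
\item The condition is necessary in a strong sense, when coupled constraints and correlated disturbances are allowed. Without (H), the margin cannot be approximated within any constant factor, and finite-state governors are arbitrarily conservative (Theorem \ref{Tneg}). The main device uses one noisy physical link to make linear inequalities enforce a run of a finite automaton.
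\item For serial cascades, (H) means that of any two governors one hears the other. For the class of all LBT plants this characterization persists with local constraints (Corollary \ref{Ccas}).
\end{itemize}

Section \ref{S2} defines the problem. Section \ref{S3} gives the design under (H), and Section \ref{S4} proves necessity. Section \ref{S5} applies the classification to two layouts, and Section \ref{S6} concludes.

\textbf{Notations:} $\|\cdot\|$ is the maximum norm or the norm it induces, and $\B_\rho$ is the closed ball of radius $\rho$ about the origin. The symbols $\oplus$ and $\ominus$ stand for Minkowski addition and Pontryagin subtraction. $[\cdot]_h$ rounds each entry to a nearest multiple of $h$, with a fixed rule for ties. $\chi_a$ is the unit vector with index $a$.

\section{Problem Statement}\label{S2}

\subsection{Problem Definition}

An \emph{architecture} consists of two directed graphs on $\{1,\dots,M\}$. The \emph{interaction graph} gives the inlet neighbor sets $\mathcal N_{IN}^i=\{j\neq i: j\to i\}$. The subsystems, with their local controllers in place, obey
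\begin{equation}\label{plant}
z^i(k+1)=\Phi_{ii}z^i(k)+\sum_{j\in\mathcal N_{IN}^i}\Phi_{ij}z^j(k)+\Gamma_{ii}\big(r^i(k)+\alpha^i(k)\big)+d^i(k),\qquad z^i(0)=0.
\end{equation}
Here $r^i$ is the requested reference, $\alpha^i$ is the correction chosen by governor $i$, and $d^i$ is a disturbance. In stacked form, $z(k+1)=\Phi z(k)+\Gamma(r(k)+\alpha(k))+d(k)$. The plant is a cascade if $j\to i$ implies $j<i$, but cycles are permitted.

The \emph{communication graph} lists the links along which measurements are passed, and relayed, within a sampling period. Governor $i$ \emph{hears} $j$, written $j\preceq i$, if $j=i$ or a directed path of links leads from $j$ to $i$. This relation is transitive. A \emph{governor} for the whole plant is any family of maps
\begin{equation}\label{gov}
\alpha^i(k)=\sigma^i_k\big(z^j(l),r^j(l):\ j\preceq i,\ 0\le l\le k\big).
\end{equation}
No continuity or bound on memory is imposed. The governor is \emph{digital} if each $\alpha^i$ is the output of a time-invariant finite-state machine that reads the measurements heard by $i$ through a quantizer with finitely many values.

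\begin{definition}[Hierarchy condition]
An index $P$ \emph{signals} if $P\to Q$ for some $Q$ that does not hear $P$. A \emph{fork} is a pair of indices neither of which hears the other. The architecture satisfies \emph{(H)} if both members of every fork hear every index that signals.
\end{definition}

\subsection{Assumptions}

The constraint is $z(k)\in\X$. It includes bounds on the inputs generated by the local controllers, which are linear in $z$. References lie in a set $\mathcal R$, and disturbances lie in $\lambda\D$ for a level $\lambda>0$. An integer $T\ge1$ and a number $\theta\in(0,1]$ specify the tracking requirement. A \emph{plant} means the data $(\Phi,\Gamma,\X,\D,\mathcal R,T,\theta)$, of any dimensions, compatible with the interaction graph.

\begin{assumption}\label{A1}
All data are rational, and:
\begin{enumerate}
\item $\Phi$ is Schur and each $\Gamma_{ii}$ has full column rank;
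\item $\X$ and $\D$ are bounded polytopes with the origin in their interiors;
\item $\mathcal R$ is a product of compact intervals containing zero.
\end{enumerate}
\end{assumption}
The constraints are \emph{local} if $\X=\prod_i\X^i$. The disturbances are \emph{independent} if $\D=\prod_i\D^i$. Neither property is assumed unless stated.

\subsection{Decentralized Reference Governor Objective}

\begin{definition}[Margin]
A governor is \emph{admissible at level $\lambda$} if, for all sequences $r(k)\in\mathcal R$ and $d(k)\in\lambda\D$:
\begin{itemize}
\item[(G1)] $z(k)\in\X$ for all $k$;
\item[(G2)] $\alpha(k)=0$ whenever $k\ge T$, $r(k-T)=\dots=r(k)$, and $d(k-T),\dots,d(k-1)\in\theta\lambda\D$.
\end{itemize}
The \emph{margin} $\lambda^*$ is the supremum of the levels at which an admissible governor exists, with $\sup\emptyset=0$. The same supremum over digital governors is $\lambda^*_{\rm dig}$.
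\end{definition}
Condition (G2) asks that a constant request be applied unchanged after $T$ calm steps. A governor admissible at one level is admissible at every lower level. Applying (G1) at $k=1$ gives $\lambda^*\le\operatorname{diam}\X/\operatorname{diam}\D$. The objective is to find governors admissible at levels arbitrarily close to $\lambda^*$.

\section{Proposed Approach}\label{S3}

Throughout this section (H) holds. The idea is that members of forks never need old private information. Once it is discarded, the information that remains is totally ordered, and the design reduces to a finite game of a known type.

\subsection{Design parameters and information structure}

Fix rational levels $0<\lambda<\lambda'$ and put $\lambda_m=\lambda+m(\lambda'-\lambda)/3$ for $m=0,\dots,3$. Choose a rational $\rho>0$ with $\B_\rho\subseteq\X\cap\theta(\lambda_1-\lambda_0)\D$. By convexity, for $m=0,1,2$,
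\begin{equation}\label{levels}
\lambda_m\D\oplus\B_\rho\subseteq\lambda_{m+1}\D,\qquad \theta\lambda_m\D\oplus\B_\rho\subseteq\theta\lambda_{m+1}\D.
\end{equation}
Find $l_0\ge1$ with $\|\Phi^{l_0}\|\le1/2$, and set $\kappa=2\sum_{l<l_0}\|\Phi^l\|\ge\sum_{l\ge0}\|\Phi^l\|$. Choose an integer $L$ and a rational mesh $h>0$ such that the corners of $\mathcal R$ lie on the grid of mesh $h$ and
\begin{equation}\label{Lh}
\kappa\operatorname{diam}\X/L\le\rho/4,\qquad \kappa h\,(1+\|\Phi\|+\|\Gamma\|)\le\rho/4 .
\end{equation}
Put $N=L+T$. Since $\Gamma$ is injective, \eqref{plant} gives a computable bound $\alpha_{\max}$ on $\|\alpha(k)\|$ along all trajectories that stay in $\X$ at levels up to $\lambda'$.

Let $\Co$ be the set of indices heard by every member of every fork, and let $\Up$ be its complement. If there is no fork, $\Up$ is empty. Call a set of indices \emph{closed} if, with each $i$, it contains $\mathcal N^i_{IN}$ and every index that $i$ hears.

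\begin{lemma}\label{Lstruct}
Any two elements of $\Co$ are comparable under $\preceq$, and every $i\in\Up$ hears all of $\Co$. The set $\Co$ and the sets $\{j:j\preceq i\}$, $i\in\Up$, are closed.
\end{lemma}
\begin{prf}
A member of a fork is not heard by its partner, so it is not in $\Co$. Hence each $c\in\Co$ is comparable with every index. By transitivity, anything heard by $c$ is in $\Co$. Thus $i\preceq c$ is impossible for $i\in\Up$, and $c\preceq i$.

By (H), every index that signals is in $\Co$. An inlet neighbor of any index is therefore in $\Co$ or is heard by that index. This gives closedness.
\end{prf}

On a closed set $\mathcal S$, the closed-loop trajectory is a causal function of $(d^{\mathcal S},r^{\mathcal S})$ alone. Conversely, \eqref{plant} recovers $d^{\mathcal S}(l)$ from $z^{\mathcal S}(l+1)$, $z^{\mathcal S}(l)$, $r^{\mathcal S}(l)$ and $\alpha^{\mathcal S}(l)$.

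\subsection{Rounding and forgetting}

\begin{lemma}\label{Lround}
If a governor $\sigma$ is admissible at level $\lambda_3$, then $\sigma'=[\sigma]_h$ is admissible at level $\lambda_2$. At level $\lambda_1$ it keeps $z(k)\in\X\ominus\B_\rho$.
\end{lemma}
\begin{prf}
A state trajectory of $\sigma'$ is a state trajectory of $\sigma$ in which $\Gamma$ times the rounding error is added to the disturbance. That term has norm at most $\rho$, and $[0]_h=0$. So \eqref{levels} gives (G1) and (G2).

At level $\lambda_1$, any element of $\B_\rho$ can be added to $d(k-1)$ without exceeding level $\lambda_2$. Hence $z(k)+\B_\rho\subseteq\X$ for $k\ge1$. For $k=0$ this holds by the choice of $\rho$.
\end{prf}

The \emph{window} of $i$ at time $k$ consists, for all $j\preceq i$, of $z^j(l),r^j(l)$ with $k-N\le l\le k$ and $\alpha^j(l)$ with $k-N\le l<k$. Entries with $l<0$ are blank.

\begin{lemma}\label{Lforget}
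Suppose that some governor is admissible at level $\lambda_3$. Then there is a grid-valued governor, admissible at level $\lambda_1$, with two further properties. It keeps $z(k)\in\X\ominus\B_{\rho/2}$. For $i\in\Up$, the correction $\alpha^i(k)$ depends only on $k$, the history of $(z^{\Co},r^{\Co})$ and the window of $i$.
\end{lemma}
\begin{prf}
For each possible $\Co$-block $d^{\Co}$ of a point of $\lambda_1\D$, fix one point $\psi(d^{\Co})\in\lambda_1\D$ with that block. Consider sequences $(d,r)$ at level $\lambda_1$. For an integer $t$, modify them at all times $l<t-T$ by replacing $d(l)$ with $\psi(d^{\Co}(l))$ and $r^{\Up}(l)$ with zero. The modified sequences still take values in $\lambda_1\D$ and $\mathcal R$. Let $(z_t,\alpha_t)$ be the response of $\sigma'$ to them, and define
\[
\bar z(k)=\frac1L\sum_{t=k-L+1}^{k}z_t(k),\qquad
\bar\alpha(k)=\frac1L\sum_{t=k-L+1}^{k}\alpha_t(k),\qquad
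\alpha(k)=[\bar\alpha(k)]_h .
\]
Let $z$ be the response of \eqref{plant} to $(d,r,\alpha)$.

\emph{i) Constraints.} By convexity, $\bar z(k)\in\X\ominus\B_\rho$. For $t\le k$ the inputs at time $k$ are unmodified, so
\[
\bar z(k+1)=\Phi\bar z(k)+\Gamma\big(r(k)+\bar\alpha(k)\big)+d(k)+\frac{z_{k+1}(k+1)-z_{k-L+1}(k+1)}{L}.
\]
Since $z(0)=\bar z(0)=0$, \eqref{Lh} gives
$\|z(k)-\bar z(k)\|\le\kappa(\operatorname{diam}\X/L+\|\Gamma\|h)\le\rho/2$.

\emph{ii) Tracking.} For $t\le k$ the inputs at times $k-T,\dots,k$ are unmodified. If they satisfy the premise of (G2), then every $\alpha_t(k)$ in the average vanishes, and so does $\alpha(k)$.

\emph{iii) Information.} The set $\Co$ is closed and its inputs are never modified. Thus $\alpha_t^{\Co}$ does not depend on $t$, and the governors in $\Co$ simply apply $\sigma'$. The history of $(z^{\Co},r^{\Co})$ therefore determines that of $d^{\Co}$.

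Let $i\in\Up$ and $\mathcal S=\{j:j\preceq i\}$. As $\mathcal S$ is closed, each $\alpha_t^i(k)$ in the average is a function of the modified inputs to $\mathcal S$. Before time $t-T$ these are determined by $(d^{\Co},r^{\Co})$. From time $t-T>k-N$ on they are the true inputs, which the window determines. Finally, by induction on $k$, the past corrections in the window are functions of measurements heard by $i$. So the rule has the form \eqref{gov}.
\end{prf}

\subsection{The finite game}

Consider the following game between a team and an environment. A position records $z(l),r(l)$ for $k-N\le l\le k$ and $\alpha(l)$ for $k-N\le l<k$, without the value of $k$. All entries are blank or lie on the grid, with $z\in\X\ominus\B_{\rho/2}$, $r\in\mathcal R$ and $\|\alpha\|\le\alpha_{\max}$. Initially $z(0)=0$ and the environment picks $r(0)$. A round proceeds as follows.
\begin{itemize}
\item Each $c\in\Co$ is a player. It observes $(z^j(k),r^j(k))_{j\preceq c}$ and chooses $\alpha^c(k)$.
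\item One further player, the coordinator, observes $(z^{\Co}(k),r^{\Co}(k))$. For each $i\in\Up$ it chooses a table from windows of $i$ to corrections. Applying the table to the actual window gives $\alpha^i(k)$. Such tables are the prescriptions of \cite{nayyar}.
\item The environment picks grid points $r(k+1)\in\mathcal R$ and $z(k+1)$ such that the disturbance implied by \eqref{plant} lies in $\lambda_1\D$. A choice exists because $\B_h\subseteq\lambda_1\D$.
\end{itemize}
The team loses if $z(k+1)\notin\X\ominus\B_{\rho/2}$ or if $\alpha(k)$ violates (G2) at level $\lambda_1$. The latter can be read from the position because $N\ge T$.

The game is finite. By Lemma \ref{Lstruct} it has \emph{hierarchical observation}: the players can be ordered so that the observation of each determines that of the next. The following known result applies.

\begin{lemma}[\cite{pnueli,kupferman}; see Theorem 2 of \cite{berwanger}]\label{Lgame}
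Consider a finite game with hierarchical observation in which each player acts on its own observation history and the team must avoid a set of positions. It is decidable whether the team has a winning strategy. If it has one, a winning strategy consisting of finite-state machines can be constructed.
\end{lemma}

\begin{algorithm}[ht]
\caption{Governor design for levels $\lambda<\lambda'$}\label{Alg}
\begin{enumerate}
\item \textbf{Offline.} Compute $\rho,L,h$ and solve the game. If the team cannot win, report that level $\lambda'$ is infeasible. Otherwise construct winning machines.
\item \textbf{Online, at governor $i$.} Round the measurements heard by $i$ to the grid. Run the machines of all players in $\Co$ that $i$ hears. If $i\in\Up$, also run the coordinator and apply its tables for all $j\in\Up$ with $j\preceq i$. Apply $\alpha^i(k)$ and update the stored window.
\end{enumerate}
\end{algorithm}

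\subsection{Properties of the Proposed Approach}

\begin{theorem}[Design without conservatism]\label{Tpos}
Let (H) and Assumption \ref{A1} hold, and let $0<\lambda<\lambda'$ be rational. The offline step of Algorithm \ref{Alg} terminates. It either yields a digital governor admissible at level $\lambda$, or correctly reports that no governor \eqref{gov} is admissible at level $\lambda'$. Consequently $\lambda^*_{\rm dig}=\lambda^*$, and $\lambda^*$ is computable to any accuracy.
\end{theorem}
\begin{prf}
Termination follows from Lemma \ref{Lgame}.

Suppose that a governor is admissible at level $\lambda'$. The governor of Lemma \ref{Lforget} defines a team strategy: the coordinator fixes the history of $(z^{\Co},r^{\Co})$ and tabulates the remaining dependence on the window. Entries that never occur are set to zero. Every play of this strategy is a closed-loop trajectory at level $\lambda_1$, so the team wins. A report of infeasibility is therefore correct.

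Suppose that the team wins, and run the online step at level $\lambda$. Put $\hat z=[z]_h$ and $\hat r=[r]_h\in\mathcal R$. Then
\[
\big\|\hat z(k+1)-\Phi\hat z(k)-\Gamma(\hat r(k)+\alpha(k))-d(k)\big\|\le h(1+\|\Phi\|+\|\Gamma\|)\le\rho .
\]
By \eqref{levels} and induction, the rounded trajectory is a play of the winning strategy. Thus $\hat z(k)\in\X\ominus\B_{\rho/2}$, so $z(k)\in\X$ and only finitely many quantizer values are needed. If the true trajectory satisfies the premise of (G2) at level $\lambda$, the rounded one satisfies it at level $\lambda_1$, so $\alpha(k)=0$.

Taking $\lambda<\lambda'<\lambda^*$ gives $\lambda^*_{\rm dig}=\lambda^*$. Taking for $\lambda,\lambda'$ the trisection points of an interval containing $\lambda^*$ shortens that interval by a third. Repetition gives any accuracy.
\end{prf}

\begin{remark}
If there is no fork, Theorem \ref{Tpos} also holds when the links have known finite delays. Let $k_0$ bound the time after which any heard measurement has arrived, and enlarge $N$ to at least $k_0$. Let player $i$ observe what it hears with delay exactly $k_0$, and let it choose a table on the more recent measurements available to it. The observations are still hierarchical. The proof is unchanged, with Lemma \ref{Lround} in place of Lemma \ref{Lforget}.
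\end{remark}

\section{Necessity of the Hierarchy Condition}\label{S4}

Suppose now that (H) fails. Then there are indices $P,Q,I,J$ with
\begin{equation}\label{roles}
P\to Q,\qquad P\not\preceq Q,\qquad P\not\preceq J,\qquad I\not\preceq J,\qquad J\not\preceq I.
\end{equation}
Some may coincide. For two subsystems without links, $P=I=1$ and $Q=J=2$.

A \emph{tile set} is a nonempty finite set $\mathcal T$ with relations $\mathcal V_1,\mathcal V_2\subseteq\mathcal T^2$. A \emph{tiling} of a subset of $\mathbb Z^2$ is a map $f$ into $\mathcal T$ such that $(f(\xi),f(\xi+e_m))\in\mathcal V_m$ whenever both points lie in the subset. Here $e_1,e_2$ are the unit steps. By compactness, the plane can be tiled if and only if every finite square can. Berger \cite{berger} proved that this property is undecidable, and that some tile sets tile the plane but have no doubly periodic tiling.

Asking two separated players about adjacent pieces of a computation or a tiling is a known technique \cite{pnueli,janin}. It needs a referee with exact discrete memory. The work below is to obtain such a referee from a stable linear plant, in a way that survives any prescribed reduction of the disturbance level. Fix a tile set and an integer $K\ge1$.

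\subsection{The referee automaton}

Take the alphabets $\mathcal B=\{*,0,e_1,e_2\}$ and $\mathcal A=\mathcal B\cup\{?_1,?_2\}$. The letter $*$ is a reset. A letter $b\in\mathcal B$ \emph{resolves} $a\in\mathcal A$ if $b=a$, or if $a={?_m}$ and $b\in\{0,e_m\}$.

The state set $\Sigma$ consists of a state $\bot$, the \emph{cells} $(\pi,\tau)$, and the \emph{edges} $(m,\pi,\tau,\tau')$ with $(\tau,\tau')\in\mathcal V_m$. Here $\pi\in(\mathbb Z/2)^2$ is a parity, $m\in\{1,2\}$ is a direction, and $\tau,\tau'$ are tiles. Let $\Sigma_0$ be the set of cells, and let $S=|\Sigma|\ge5$. The transitions $\Delta_a\subseteq\Sigma^2$ are as follows.
\begin{itemize}
\item On $*$, any state may pass to any cell of parity zero.
\item On $a\in\{0,e_1,e_2\}$, a cell of parity $\pi$ may pass to any cell of parity $\pi+a$. An edge of parity $\pi$ may pass to any edge with the same direction and parity $\pi+a$. The state $\bot$ stays fixed.
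\item On $?_m$, a cell may pass to any edge with direction $m$ and the same parity. All other states pass to $\bot$.
\end{itemize}
Each state permits certain answers from $I$ and $J$. Set $Y^I(\bot)=\Sigma$ and $Y^J(\bot)=\Sigma_0$. For the other states set
\[
Y^I(q)=\{q\},\qquad Y^J(\pi,\tau)=\{(\pi,\tau)\},\qquad Y^J(m,\pi,\tau,\tau')=\{(\pi,\tau),(\pi+e_m,\tau')\}.
\]

\subsection{The linear plant}

Put
\[
\delta=\frac1{200KS^2},\qquad \varepsilon=\frac{\delta}{20S^2},\qquad \theta=\varepsilon,\qquad T=4,\qquad\mathcal R=\{0\}.
\]

\emph{Exogenous signals.} The signal $\omega=(\omega^P,\omega^I,\omega^J)$ takes values in $\mathbb R^{\mathcal A\cup\{\rm off\}}\times\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal B}$. It ranges over
\[
\mathbb W_1=\operatorname{conv}\big\{0,\ (\chi_a,\chi_a,\chi_b),\ (\chi_{\rm off},\chi_a,\chi_b):\ b\text{ resolves }a\big\}.
\]
Let $s$ be the sum of the entries of $\omega^P$; the other two blocks have the same sum. Let $u=s-\omega^P_{\rm off}$. A second signal $(\mu,\nu)\in\mathbb R\times\mathbb R^\Sigma$ ranges over $\mathbb W_2=\{0\le\nu_q\le\mu\le3\text{ for all }q\}$.

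\emph{Commands.} The corrections of $P$, $I$, $J$ and $Q$ are called $x\in\mathbb R^{\Sigma\times\Sigma}$, $y^I\in\mathbb R^\Sigma$, $y^J\in\mathbb R^{\Sigma_0}$ and $v\in\mathbb R$. The row and column sums of $x$ are $p_q=\sum_{q'}x_{qq'}$ and $n_q=\sum_{q'}x_{q'q}$. They will represent the previous and the new state of the referee.

\emph{States.} Each command is stored in a shift register of length five in its own subsystem. At time $t$ the register holds the values from times $t-1,\dots,t-5$. Likewise $\omega^X$ is stored in subsystem $X\in\{P,I,J\}$ and $\mu$ is stored in $Q$. These registers hold the values from times $t,\dots,t-4$. Subsystem $Q$ has further states
\begin{equation}\label{channel}
o_q(t+2)=n_q(t-1)+p_q(t)+\nu_q(t+2),\qquad q\in\Sigma,
\end{equation}
where $x(t-1)$ and $x(t)$ are read from $z^P(t+1)$. This is the only coupling between subsystems. A subsystem with several roles carries the states and commands of each. A subsystem with no role stores one scalar command for one step.

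The disturbance $d(t-1)$ supplies $\omega(t),\mu(t),\nu(t)$ and adds an error of size at most $\varepsilon$ to every state coordinate. Thus $\D$ is a copy of $\mathbb W_1\times\mathbb W_2$ plus $\B_\varepsilon$. Exogenous signals are zero for $t\le0$, and commands are zero for $t<0$.

\emph{Constraints.} For $a\in\mathcal A$, $q\in\Sigma$ and $X\in\{I,J\}$, consider
\begin{align}
&x(t)\ge0,\quad \sum_{q',q''} x_{q'q''}(t)=u(t),\qquad y^X(t)\ge0,\quad\sum_{q'} y^X_{q'}(t)=s(t),\label{c1}\\
&\sum_{(q',q'')\notin\Delta_a}x_{q'q''}(t)\le4\big(s(t)-\omega^P_a(t)\big),\label{c2}\\
&\sum_{q'\in Y^X(q)}y^X_{q'}(t)\ge n_q(t),\label{c3}\\
&u(t-1)+u(t)\le v(t+2)\le u(t-1)+u(t)+\mu(t+2).\label{c4}
\end{align}
Read \eqref{c1}--\eqref{c3} from the registers at time $t+1$, and \eqref{c4} at time $t+3$. Splitting each equality in two gives a homogeneous system $Fz\le0$. Define
\[
\X=\{z:\ Fz\le\delta\mathbf 1,\ \|z\|\le10\}.
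\]
The matrix $\Phi$ is nilpotent and Assumption \ref{A1} holds.

\begin{lemma}\label{Lyes}
If the plane has a tiling $f$, some governor that uses no communication link is admissible at level $1$.
\end{lemma}
\begin{prf}
\emph{i) The governor.} A \emph{tracker} reads letters of $\mathcal A$. It is either lost, as it is initially, or holds a pair $(\xi,m)\in\mathbb Z^2\times\{0,1,2\}$. The letter $*$ sets it to $(0,0)$. The letters $0,e_1,e_2$ are added to $\xi$, unless it is lost. The letter $?_m$ turns $(\xi,0)$ into $(\xi,m)$ and otherwise makes it lost. Writing $\pi(\xi)=\xi\bmod2$, the tracker displays
\[
\bot\ \text{ if lost},\qquad(\pi(\xi),f(\xi))\ \text{ if }m=0,\qquad(m,\pi(\xi),f(\xi),f(\xi+e_m))\ \text{ otherwise}.
\]
On reading $a$, the display follows a transition in $\Delta_a$.

A tilde denotes a value computed from the newest register cell, whose entries have errors at most $\varepsilon$. Call a letter $a$ \emph{clear} at time $t$ if $\tilde\omega^P_a\ge\frac34\tilde s+10\varepsilon$. Since $\omega^P$ has seven entries,
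\begin{equation}\label{clear}
a\text{ clear}\ \Rightarrow\ \omega^P_a\ge\tfrac34s+3\varepsilon,\qquad
a\text{ not clear}\ \Rightarrow\ \omega^P_a\le\tfrac34s+17\varepsilon .
\end{equation}
At most one letter is clear. Governor $P$ feeds it to a tracker, and makes the tracker lost if there is none. Let $q_t$ be the display, with $q_{-1}=\bot$.

Each $X\in\{I,J\}$ feeds its own tracker with the index of a largest entry of $\tilde\omega^X$. Let $q^X_t$ be the display; for $J$, replace $\bot$ by any cell. Let $\tilde s^X$ be the sum of the entries of $\tilde\omega^X$. With $\langle c\rangle=c$ for $c>10\varepsilon$ and $\langle c\rangle=0$ otherwise, use
\[
x(t)=\langle\tilde u(t)\rangle\chi_{(q_{t-1},q_t)},\qquad
y^X(t)=\langle\tilde s^X(t)\rangle\chi_{q_t^X},\qquad
v(t)=\big\langle\max_qo_q(t)\big\rangle .
\]
Subsystems with no role use zero.

\emph{ii) The answers are permitted.} Suppose that $a$ is clear. Then $\omega^I_a\ge\omega^P_a$, so $I$ reads $a$. At most two letters resolve $a$, and together they have mass at least $\frac34s+3\varepsilon$ in $\omega^J$. One of them has mass at least $\frac38s$, whereas every other letter of $\mathcal B$ outside this set has mass at most $\frac14s-3\varepsilon$. So $J$ reads a letter resolving $a$.

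If $q_t\ne\bot$, every round since the last clear reset had a clear letter, and at most one of these letters was a $?_m$. Hence $q^X_t\in Y^X(q_t)$ for $X=I,J$. If $q_t=\bot$ this is automatic.

\emph{iii) Constraints.} First evaluate \eqref{c1}--\eqref{c4} on the true signals and commands. The masses of $x$ and $y^X$ are within $16\varepsilon$ of $u$ and $s$. So \eqref{c1} holds up to $16\varepsilon$, and by ii) \eqref{c3} holds up to $32\varepsilon$. The left side of \eqref{c2} vanishes if $a$ is clear. Otherwise it is at most $s+16\varepsilon$, and by \eqref{clear} the right side is at least $s-68\varepsilon$.

Both $n(t-1)$ and $p(t)$ are supported on the single state $q_{t-1}$. The errors in \eqref{channel} total at most $(3S+1)\varepsilon$. Therefore $\max_qo_q(t+2)$ lies within $(3S+33)\varepsilon$ of the interval in \eqref{c4}, and $v(t+2)$ lies within $(3S+43)\varepsilon$ of it.

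All these violations are at most $5S^2\varepsilon$. Stored values have errors at most $5\varepsilon$, and $\|F\|\le3S^2$. Hence $Fz\le20S^2\varepsilon\mathbf 1=\delta\mathbf 1$. No coordinate exceeds $6$ in size, so (G1) holds.

\emph{iv) Tracking.} Let $d(k-4),\dots,d(k-1)\in\varepsilon\D$. At times $k-3,\dots,k$ the measured masses are at most $\varepsilon+7\varepsilon^2$, so $x$ and $y^X$ vanish. Then $o_q(k)\le3\varepsilon+(3S+1)\varepsilon^2\le10\varepsilon$, so $v(k)=0$.
\end{prf}

\begin{lemma}\label{Lno}
If some governor keeps $Fz\le2\delta\mathbf 1$ at level $1/K$, the plane can be tiled. If that governor is digital, there is a doubly periodic tiling.
\end{lemma}
\begin{prf}
Multiply all signals by $K$. The disturbance now ranges over $\D$, and each inequality holds up to $\eta=2K\delta=0.01/S^2$. Only disturbances with zero $\B_\varepsilon$-part will be used, so the registers are exact. By \eqref{c1}, any sum of distinct entries of $x(t)$ lies in $[-0.01,u(t)+0.01]$. The same holds for $y^X(t)$ with $s(t)$ in place of $u(t)$.

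\emph{i) Test runs.} Take words $\mathbf a=a_1a_2\cdots$ and $\mathbf b=b_1b_2\cdots$ such that $a_1=*$ and $b_t$ resolves $a_t$. Finite words are continued with the letter $0$. The \emph{test run} $(\mathbf a,\mathbf b)$ uses, for $t\ge1$,
\[
\omega(t)=(\chi_{a_t},\chi_{a_t},\chi_{b_t}),\qquad\mu(t)=3,\qquad\nu_q(t)=2.5-n_q(t-3)-p_q(t-2).
\]
These choices are legal by induction, since the constraints at times before $t$ give $\nu_q(t)\in[0.48,2.52]$. They make $o_q(t)=2.5$ for all $q$ and all $t\ge1$.

The state of each subsystem is determined by its own past commands, its own stored exogenous signals and, in the case of $Q$, by $o$. Hearing is transitive. By induction on time, the commands of any governor $i$ are therefore determined by those of the signals $\omega^P,\omega^I,\omega^J,\mu,o$ that belong to subsystems heard by $i$. By \eqref{roles}, in test runs $y^I$ depends only on $\mathbf a$, and $y^J$ depends only on $\mathbf b$.

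\emph{ii) Concentration.} In a test run, for every $t\ge2$ there is a state $q$ with
\begin{equation}\label{conc}
n_q(t-1)+p_q(t)>1.75 .
\end{equation}
Suppose not, and compare two runs. The first follows the test run through time $t+1$. It then uses $\mu(t+2)=1.8$ and $\nu_q(t+2)=1.75-n_q(t-1)-p_q(t)$. This is legal, because these values lie in $[0,1.77]$.

The second run has the same $\omega$ and $\mu$ as the first, except that $\omega^P(t-1)=\omega^P(t)=\chi_{\rm off}$. Its $\nu$ is chosen to reproduce the same $o$. Through time $t+1$ this is possible as in i). At time $t+2$ it requires $\nu_q\in[1.73,1.77]$, because now $u(t-1)=u(t)=0$.

Since $Q$ does not hear $P$, it issues the same $v(t+2)$ in both runs. By \eqref{c4} the first run needs $v(t+2)\ge2-\eta$, and the second needs $v(t+2)\le1.8+\eta$. This contradiction proves \eqref{conc}.

\emph{iii) The referee is obeyed.} Both terms in \eqref{conc} are at most $1.01$, so both exceed $0.74$. Hence for every $t\ge1$ there is a unique state $q_t$ with $n_{q_t}(t)>0.74$, and $p_{q_{t-1}}(t)>0.74$ for $t\ge2$. The union of a row and a column of $x(t)$ has mass at most $1.01$, so $x_{q_{t-1}q_t}(t)>0.47$.

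For $a=a_t$ the right side of \eqref{c2} is zero. Any set of entries outside $\Delta_{a_t}$ thus has mass at most $0.01$. It follows that $(q_{t-1},q_t)\in\Delta_{a_t}$ for $t\ge2$. Also, the column of $q_1$ must meet $\Delta_*$, so $q_1$ is a cell of parity zero.

By \eqref{c3}, the set $Y^X(q_t)$ has mass greater than $0.73$ under $y^X(t)$. Two sets with this property must intersect.

\emph{iv) The tiling.} Fix an integer $R\ge1$. For $\xi=(i,j)\in\{0,\dots,R\}^2$ define the word
\[
\beta(\xi)=*\;e_1^{\,i}\;0^{R-i}\;e_2^{\,j}\;0^{R-j},
\]
where powers denote repetition. In the test run $(\beta(\xi),\beta(\xi))$, the state $q_{2R+1}$ is a cell of parity $\pi(\xi)$. Call its tile $f(\xi)$.

Let $\xi$ and $\xi'=\xi+e_m$ lie in the square. Their words differ in one place, where they have $0$ and $e_m$. Let $\mathbf a$ have $?_m$ there and agree with both elsewhere. At time $2R+1$, the runs $(\mathbf a,\beta(\xi))$ and $(\mathbf a,\beta(\xi'))$ are at edges with direction $m$ and parity $\pi(\xi)$. They have the same $y^I$, so by iii) they are at the same edge $(m,\pi(\xi),\tau,\tau')$.

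The runs $(\mathbf a,\beta(\xi))$ and $(\beta(\xi),\beta(\xi))$ have the same $y^J$. By iii),
\[
(\pi(\xi),f(\xi))\in\{(\pi(\xi),\tau),(\pi(\xi'),\tau')\}.
\]
The two parities differ, so $\tau=f(\xi)$. In the same way $\tau'=f(\xi')$. Thus $f$ tiles the square. Since $R$ is arbitrary, the plane can be tiled.

\emph{v) Digital governors.} In test runs, the states of the subsystems heard by $J$, together with the states of their machines, take at most $N_0$ values, where $N_0$ does not depend on $R$. This configuration determines $y^J$. Together with the next letter of $\mathbf b$, it also determines the next configuration.

Take $R\ge\max(N_0,|\mathcal T|^{N_0})$. Two indices $0\le i<i'\le N_0$ give the same configuration at time $R+1$. By iii), $f(i,j)=f(i',j)$ for all $j$. Two of the $R+1$ rows $(f(i,j),\dots,f(i'-1,j))$ also coincide. The rectangle between these columns and rows extends to a doubly periodic tiling.
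\end{prf}

\begin{lemma}\label{Llocal}
Suppose that some subsystem has all the others as inlet neighbors. Then the plant can be modified to have local constraints, with $\Phi$ still nilpotent. Lemma \ref{Lyes} remains true, and the conclusions of Lemma \ref{Lno} hold for every governor admissible at level $1/K$.
\end{lemma}
\begin{prf}
Let $\bar F=10\|F\|$. Append to that subsystem the states $\zeta(k+1)=Fz(k)-w(k)$. The new disturbance $w$ has entries in $[0,2K\bar F]$, and the new states also receive errors of size at most $\varepsilon$. Keep $\|z\|\le10$, and replace $Fz\le\delta\mathbf 1$ by
\[
-\big((2K+1)\bar F+1\big)\mathbf 1\le\zeta\le(\delta+\varepsilon)\mathbf 1 .
\]
The governor of Lemma \ref{Lyes} ignores $\zeta$ and satisfies these constraints.

Now take a governor admissible at level $1/K$. While $\|z(k)\|\le10$, the choice $w(k)=Fz(k)+\bar F\mathbf 1$ is legal and makes $\zeta(k+1)=-\bar F\mathbf 1$. Substituting this constant gives a governor for the original plant, which is digital if the given one is. By induction, each of its trajectories at level $1/K$ extends to a trajectory of the modified plant. Changing just $w(k)$ to zero shows that $Fz(k)\le(\delta+\varepsilon)\mathbf 1\le2\delta\mathbf 1$. So Lemma \ref{Lno} applies.
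\end{prf}

\subsection{The classification}

\begin{theorem}[Unavoidable conservatism]\label{Tneg}
Fix an architecture that violates (H) and an integer $K\ge2$. Consider plants satisfying Assumption \ref{A1} with $\Phi$ nilpotent, $\mathcal R=\{0\}$ and $T=4$.
\begin{itemize}
\item[(a)] No algorithm accepts every plant with $\lambda^*\ge1$ and no plant with $\lambda^*\le1/K$, even if it may run forever on plants that it does not accept.
\item[(b)] Some plant has $\lambda^*\ge1$ and $\lambda^*_{\rm dig}\le1/K$.
\end{itemize}
If one subsystem has all the others as inlet neighbors, both statements hold for plants with local constraints.
\end{theorem}
\begin{prf}
The plant above is computable from the tile set and $K$. By Lemmas \ref{Lyes} and \ref{Lno}, it has $\lambda^*\ge1$ if the plane can be tiled, and $\lambda^*\le1/K$ otherwise. Running an algorithm as in (a) alongside a search for a square that cannot be tiled would decide the tiling problem. This proves (a). For (b), take a tile set that tiles the plane but has no doubly periodic tiling. Lemma \ref{Llocal} gives the last assertion.
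\end{prf}

\begin{corollary}[Classification]\label{Cmain}
For any architecture, the following are equivalent over the plants satisfying Assumption \ref{A1}:
\begin{enumerate}
\item (H) holds;
\item an algorithm computes $\lambda^*$ to any prescribed accuracy;
\item for some constant $K$, an algorithm returns a rational number in $[\lambda^*/K,\lambda^*]$ whenever $\lambda^*>0$;
\item $\lambda^*_{\rm dig}=\lambda^*$ for all plants;
\item for some constant $K$, $\lambda^*_{\rm dig}\ge\lambda^*/K$ for all plants.
\end{enumerate}
\end{corollary}
\begin{prf}
By Theorem \ref{Tpos}, statement 1 implies 2 and 4, which imply 3 and 5 respectively. The plants of Theorem \ref{Tneg} have $\lambda^*>0$, because $\alpha=0$ is admissible at small levels. If (H) fails, that theorem with an integer larger than $K$ therefore refutes both 3 and 5.
\end{prf}

\begin{corollary}[Cascades]\label{Ccas}
Suppose that the interaction graph contains the chain $1\to2\to\dots\to M$. Then the statements of Corollary \ref{Cmain} hold if and only if, of any two governors, one hears the other. For the full LBT graph, in which $j\to i$ for all $j<i$, the same equivalences hold within the plants with local constraints.
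\end{corollary}
\begin{prf}
If there is no fork, (H) holds. Conversely, assume (H) and suppose that $i<j$ form a fork. Then $i\in\Up$, so $i$ does not signal and $i\preceq i+1$. Since $\Co$ is closed, $i+1\in\Up$. Continuing gives $i\preceq j$, a contradiction. In the full LBT graph, subsystem $M$ has all the others as inlet neighbors, so the last part of Theorem \ref{Tneg} applies.
\end{prf}

\begin{remark}
The construction correlates the disturbances of $P$, $I$ and $J$. An upstream subsystem can supply this correlation. Take the full LBT graph on three subsystems without links, with $P=I=2$ and $Q=J=3$. Let subsystem 1 store $\omega$ for one step and pass it on, while its own command enters a separate state. Halve the coordinate errors, start the test words at time 2, and take $T=5$. Neither governor 2 nor governor 3 hears subsystem 1, so the proofs are otherwise unchanged. For this architecture, (a) and (b) thus hold with local constraints and independent disturbances, as in the subsystem model of \cite{source}.
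\end{remark}

\section{Case study}\label{S5}

\subsection{Description}

Two layouts illustrate the test. The first is the chain $1\to2\to3$, which is the layout of the three reactors in \cite{source}. The second is a branching canal with trunk $1\to2$ and branches $2\to3$ and $2\to4$. The pair $(j,i)$ denotes a communication link from $j$ to $i$.

\subsection{Results}

\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
Layout & Links & Signaling indices & Forks & (H)\\
\hline
Chain & $(1,2),(2,3)$ & none & none & holds\\
Chain & $(3,2),(2,1)$ & $1,2$ & none & holds\\
Chain & $(2,1),(2,3)$ & $1$ & $\{1,3\}$ & fails\\
Chain & $(1,2),(3,2)$ & $2$ & $\{1,3\}$ & fails\\
\hline
Canal & $(1,2),(2,3),(2,4)$ & none & $\{3,4\}$ & holds\\
Canal & $(2,1),(1,3),(1,4)$ & $1$ & $\{3,4\}$ & holds\\
Canal & $(2,1),(1,3),(2,4)$ & $1$ & $\{1,4\},\{3,4\}$ & fails\\
\hline
\end{tabular}
\end{center}

\subsection{Discussion}

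\begin{itemize}
\item In the second row the hierarchy runs against the physical flow. The information is not partially nested, yet Theorem \ref{Tpos} applies.
\item In the fourth row governor 2 hears the entire plant. This is not enough, because the other two governors remain unordered.
\item The fifth and sixth rows contain forks, so the criterion differs from the one for finite-state plants \cite{forks}. The sixth also contains signaling. It is neither partially nested nor totally ordered, and moving one link destroys (H).
\item The verdicts concern all plants with a given architecture. A particular plant may be easy to govern even when (H) fails.
\end{itemize}

\section{Conclusions}\label{S6}

For stable linear plants under Assumption \ref{A1}, condition (H) decides whether decentralized reference governors can be designed with arbitrarily little conservatism. Where it holds, finite-state governors approach the optimal margin and can be computed. Where it fails, no algorithm and no class of finite-state governors guarantees any fixed fraction of that margin. For serial cascades, the condition is exactly a hierarchy among the governors.

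The results have limits. Algorithm \ref{Alg} is not efficient, since the general method for hierarchical games costs one exponential per player. The hard plants have few subsystems, but their state dimension grows with the tile set and their polytopes are far from symmetric. The classification for symmetric sets, and for sparse interaction graphs with only local constraints, is not settled here.

\begin{thebibliography}{99}
\bibitem{source} S. Aghaei, A. Daeichian, V. Puig. Hierarchical decentralized reference governor using dynamic constraint tightening for constrained cascade systems. \emph{J. Franklin Inst.} 357(17):12495--12517, 2020.
\bibitem{berger} R. Berger. The undecidability of the domino problem. \emph{Mem. Amer. Math. Soc.} 66, 1966.
\bibitem{berwanger} D. Berwanger, A. B. Mathew, M. van den Bogaard. Hierarchical information and the synthesis of distributed strategies. \emph{Acta Informatica} 55, 2018. arXiv:1506.03883.
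\bibitem{blondel} V. D. Blondel, J. N. Tsitsiklis. A survey of computational complexity results in systems and control. \emph{Automatica} 36(9):1249--1274, 2000.
\bibitem{casavola} A. Casavola, E. Garone, F. Tedesco. A distributed multi-agent command governor strategy for the coordination of networked interconnected systems. \emph{IEEE Trans. Automat. Control} 59(8), 2014.
\bibitem{forks} B. Finkbeiner, S. Schewe. Uniform distributed synthesis. \emph{Proc. LICS}, 2005.
\bibitem{furieri} L. Furieri, M. Kamgarpour. Unified approach to convex robust distributed control given arbitrary information structures. \emph{IEEE Trans. Automat. Control} 64(12), 2019.
\bibitem{survey} E. Garone, S. Di Cairano, I. Kolmanovsky. Reference and command governors for systems with constraints: a survey on theory and applications. \emph{Automatica} 75:306--328, 2017.
\bibitem{hochu} Y.-C. Ho, K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. \emph{IEEE Trans. Automat. Control} 17(1):15--22, 1972.
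\bibitem{janin} D. Janin. On the (high) undecidability of distributed synthesis problems. \emph{Proc. SOFSEM}, 2007.
\bibitem{kalabic} U. Kalabi\'c, I. Kolmanovsky. Decentralized constraint enforcement using reference governors. \emph{Proc. IEEE CDC}, 2013.
\bibitem{kolgil} I. Kolmanovsky, E. G. Gilbert. Theory and computation of disturbance invariant sets for discrete-time linear systems. \emph{Math. Probl. Eng.} 4:317--367, 1998.
\bibitem{kupferman} O. Kupferman, M. Y. Vardi. Synthesizing distributed systems. \emph{Proc. LICS}, 2001.
\bibitem{lin} W. Lin, E. Bitar. Decentralized control of constrained linear systems via assume-guarantee contracts. arXiv:2004.03262, 2020.
\bibitem{lofberg} J. L\"ofberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.
\bibitem{nayyar} A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. \emph{IEEE Trans. Automat. Control} 58(7):1644--1658, 2013.
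\bibitem{papa} C. H. Papadimitriou, J. N. Tsitsiklis. Intractable problems in control theory. \emph{SIAM J. Control Optim.} 24(4):639--654, 1986.
\bibitem{peterson} G. L. Peterson, J. H. Reif. Multiple-person alternation. \emph{Proc. FOCS}, 1979.
\bibitem{pnueli} A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. \emph{Proc. FOCS}, 1990.
\bibitem{qi} M. Rotkowitz, S. Lall. A characterization of convex problems in decentralized control. \emph{IEEE Trans. Automat. Control} 51(2):274--286, 2006.
\bibitem{wits} H. S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control} 6(1):131--147, 1968.
\bibitem{yin} X. Yin. Decentralized decision-making for finite-state systems over finite alphabets is undecidable. arXiv:2606.18126, 2026.
\end{thebibliography}
\end{document}
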